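# Derandomizing Box-Constrained ℓ₁-Certificates with a Dimension-Free and Nearly Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with splitting noise certifies ℓ₁-radii up to $2\ln 2$ times larger when one uses that images lie in $[0,1]^d$. This gain relies on independent noise. It has been unavailable for deterministic splitting, which needs only $2\lambda q$ evaluations of the base classifier at noise level $\lambda$ with $q$ quantization steps. We ask how many evaluations deterministic splitting needs to recover the gain up to an error $\varepsilon$ in the class probability. We show that
$$\lambda q\min\{\lambda,1/\varepsilon\}^2+\lambda/\varepsilon^2$$
evaluations suffice up to a factor $O(\log(1/\varepsilon))$, in every dimension and without retraining. In high dimension, and for $\varepsilon$ at least inverse polynomial in $\lambda$, this number is necessary up to a factor $\varepsilon^{-o(1)}$. We also solve the problem exactly for small budgets: doubling the number of evaluations gains nothing, while for three or four times as many, projective planes are optimal. The lower bound rests on a new covering theorem for set systems.

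## 1. Introduction

Small perturbations can change the prediction of an accurate image classifier (Szegedy et al., 2014). Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) rules this out within a certified radius by averaging a base classifier over noisy copies of the input. For the ℓ₁-threat model, uniform noise on $[-\lambda,\lambda]^d$ makes the average $h$ Lipschitz with constant $1/(2\lambda)$ (Lee et al., 2019; Yang et al., 2020).

This guarantee has been improved in two directions. Levine & Feizi (2021) introduced splitting noise, for which the Lipschitz bound holds under arbitrary dependence between pixels. On quantized images their method DSSN uses $2\lambda q$ fixed noise vectors, so predictions and certificates are exact. Voráček & Hein (2023) used the box constraints $x,y\in[0,1]^d$ to prove
$$|h(x)-h(y)|\le 1-\Big(1-\frac1{2\lambda}\Big)^{\|x-y\|_1}. \tag{1}$$
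For large $\lambda$ this raises the largest certifiable radius from $\lambda$ to about $2\lambda\ln2$. They point out that their argument needs independence and does not cover DSSN. It is natural to ask whether a short, fixed list of noise vectors can benefit from the box, and how long the list has to be.

Three lines of work are related to this question.

- **Deterministic ensembles against poisoning.** Chen et al. (2022) express the robustness of an ensemble as a covering problem. Wang et al. (2022) enlarge a partition-based ensemble by a constant factor, as we do. Their certificate adds up the effects of the individual changes, whereas the gain in (1) comes from their overlap.
- **Approximating product distributions.** Random samples approximate the probabilities of all boxes (Even et al., 1992; Heinrich et al., 2001). Here a union bound gives (1) up to $\varepsilon$ with $O(\lambda q\log(dq)/\varepsilon^2)$ frozen samples. For the star discrepancy, Dick (2026) showed that the exponent of $1/\varepsilon$ cannot be lowered below 2. His argument uses two-sided error bounds, while a certificate gives only one side.
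- **Beating a random assignment.** Barak et al. (2015) obtain an advantage of order $1/\sqrt D$ for odd-arity parity constraints and for triangle-free constraint systems of degree $D$. For general systems only order $1/D$ is possible (Håstad, 2000). We borrow the idea of choosing half of a solution at random and biasing the other half.

**Contributions:** We give an explicit deterministic scheme that benefits from the box, and prove that it is optimal for small budgets (Theorem 2.4). We then recover (1) up to $\varepsilon$ with a number of evaluations independent of $d$ (Theorem 2.5). Compared with frozen samples, this replaces $\log(dq)$ by $\log(1/\varepsilon)$, and for small $\varepsilon$ it also saves the factor $q$. Our main technical result is a nearly matching lower bound for arbitrary weighted lists (Theorem 2.7). Its proof also shows that in every regular $k$-uniform hypergraph the classical coverage fraction $1-1/e$ can be beaten by $k^{-1/2-o(1)}$ (Corollary 2.9).

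### 1.1. Notation

Throughout, $q\ge1$ and $2\lambda\ge2$ are integers, and
$$p=\frac1{2\lambda},\qquad L=2\lambda q,\qquad \omega_\square(r)=1-(1-p)^r .$$
Images lie in $\{0,1/q,\dots,1\}^d$. We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ is the indicator of a statement. The letters $c,C$ denote positive constants whose values may change between occurrences. The standard results we use are stated in Appendix B.

## 2. Deterministic Smoothing

We treat a binary base classifier $f$ with values in $[0,1]$ and certify class 1. For several classes, the margin $h(x)-1/2$ in the certificates is replaced by half the gap between the two largest class probabilities.

### 2.1. Designs and Their Certificates

A *splitting vector* is an element $s\in([q]\cup\{\bot\})^d$. If $s_i=b\in[q]$, we say that $s$ *cuts* pixel $i$ at threshold $b$. The noisy image $\tilde x(s)$ then records $b$ and whether $qx_i\ge b$. If $s_i=\bot$, it records only $\bot$. Up to encoding, this is the quantized noise of Levine & Feizi (2021).

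In *independent splitting noise* the coordinates of $s$ are independent and each threshold has probability $1/L$. A pixel is thus cut with probability $p$. We write $h(x)=\mathbb E f(\tilde x(s))$ for this noise.

**Definition 2.1.** A *design* $S$ is a list of splitting vectors $s^1,\dots,s^N$ with a probability measure $\mu$ on $[N]$. Its smoothed classifier and its *modulus* are
$$h_S(x)=\sum_v\mu(v)f(\tilde x(s^v)),\qquad \omega_S(r)=\max_{\|x-y\|_1\le r}\mu\{v:\tilde x(s^v)\ne\tilde y(s^v)\}.$$

The modulus describes exactly what can be certified from the class probability.

**Proposition 2.2.** *Let $0<\gamma\le1/2$. The following are equivalent:*

1. *For all $f$ and all $x,y$ with $\|x-y\|_1\le r$, if $h_S(x)=1/2+\gamma$ then $h_S(y)>1/2$.*
2. *$\omega_S(r)<\gamma$.*

*Proof.* Only vectors whose noisy image changes contribute to $h_S(x)-h_S(y)$, so the second statement implies the first.

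Conversely, let $x,y$ attain $\omega_S(r)\ge\gamma$. A noisy image determines its splitting vector, so the changed images of $y$ differ from all images of $x$. Let $f$ vanish on them. On the images of $x$, choose $f$ so that $h_S(x)=1/2+\gamma$ and the changed vectors contribute $\min\{\omega_S(r),1/2+\gamma\}$. Then $h_S(y)\le1/2$. □

A design that cuts no pixel has modulus zero and is useless. We therefore require the vectors to show about as many pixels as independent noise does.

**Definition 2.3.** Let $\kappa_v$ be the number of pixels cut by $s^v$, divided by $pd$. The *deficit* of $S$ is $\sum_v\mu(v)\max\{0,1-\kappa_v\}$. We call $S$ an *$\varepsilon$-design* if its deficit is at most $\varepsilon$ and
$$\omega_S(r)\le\omega_\square(r)+\varepsilon\quad\text{for all }r\le2\lambda. \tag{2}$$

Larger radii are irrelevant because $\omega_\square(2\lambda)>1/2$. A design drawn from a random seed, with fixed weights, is called *faithful* if each single vector has the law of independent splitting noise. DSSN is faithful. By the binomial variance, a faithful design has expected deficit at most $(pd)^{-1/2}$.

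### 2.2. Box Constraints with Few Evaluations

Call a design *$k$-fold* if it has $N=kL$ equally weighted vectors and each threshold of each pixel is used by exactly $k$ of them. DSSN is 1-fold. Changing a pixel by $1/q$ changes $k$ noisy images, so a gain requires these $k$-sets to overlap. Put
$$K=k^2-k+1,\qquad \Omega_k(t)=\min\Big\{t,\ \frac{k-1}{k}\,t+\frac1K\Big\}.$$

**Theorem 2.4.**

*(a) Suppose that a projective plane of order $k-1$ exists, $K$ divides $L$, and $2\lambda\ge k$. In every dimension there is a faithful $k$-fold design with $\omega_S(r)\le\Omega_k(pr)$ for all $r$ and all seeds.*

*(b) For all $k,\lambda,q$ there is $\eta>0$ such that every $k$-fold design with $d\ge1/\eta$ and deficit at most $\eta$ satisfies*
$$\omega_S(r)\ge\min\{\Omega_k(pr),\,2/k\}\qquad\text{whenever } qr\in[L].$$

*Proof.* (a) Identify $[N]$ with the points of $N/K\ge q$ disjoint copies of the plane, indexed cyclically. Each pixel independently draws a uniform copy $a$ and a uniform line. Its threshold $b$ is used by the $k$ points of that line in copy $a+b$. A given vector uses a given threshold with probability $(K/N)(k/K)=1/L$, so the design is faithful.

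A perturbation of norm at most $r$ changes the vectors on at most $qr$ lines. Within one copy any two lines meet, so each line after the first adds at most $k-1$ points. Hence at most $\min\{kqr,(k-1)qr+N/K\}$ vectors change.

(b) Each pair of a pixel and a threshold defines a $k$-subset $A$ of $[N]$. Let $\nu$ be the empirical law of these subsets, and let $\mathcal F$ be the family of those arising from at least $L$ different pixels. Subsets outside $\mathcal F$ have total mass at most $\binom Nk L/d$. Moreover $\nu(v\in A)=\kappa_v/L$. Since $\kappa$ has mean one, $|\kappa_v-1|\le N\eta$.

For small $\eta$, the family $\mathcal F$ has a fractional perfect matching. Otherwise, take counterexamples with $\eta\to0$ and pass to a subsequence on which $\mathcal F$ is constant and $\nu$ converges. The limit of $L\nu$ is a fractional perfect matching of $\mathcal F$, a contradiction.

By Füredi's theorem, $\mathcal F$ contains at least $N/K$ disjoint sets, and we select these first. While the covered fraction is below $2/k$, averaging over the fractional matching gives a set with at most one covered point. Thus $qr$ sets cover at least
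$$\min\{kqr,\ (k-1)qr+N/K,\ 2N/k\}$$
points. By the definition of $\mathcal F$, they can be taken from distinct pixels. A pair $x,y$ at distance $r$ then changes all the covered vectors. □

Margins are at most $1/2$, and $\Omega_k(t)=t$ for $t\le k/K$. So in high dimension the box gives nothing for $k\le2$, and in particular nothing for DSSN. For $k=3$ and $k=4$ the planes are optimal at every margin. They raise the largest radius from $\lambda$ to $15\lambda/14$ and $44\lambda/39$, respectively.

### 2.3. Recovering the Full Certificate

Freezing independent samples cannot work in all dimensions. For fixed $N$ and large $d$, some pixel is likely to be cut at the same threshold by every vector. We avoid this by letting the pixels copy their cuts from a template with a bounded number of columns.

**Algorithm 1** Construction of the design

1. Set $D=\lceil9\varepsilon^{-4}\rceil$ and $T=2\lambda D$.
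2. *Template.* Draw $N$ independent rows in $([q]\cup\{\bot\})^T$. Each row cuts a uniform $D$-subset of the columns at independent uniform thresholds.
3. *Seed.* For each pixel $i$, independently draw a uniform column $\tau_i\in[T]$ and a uniform permutation $\Pi_i$ of $[q]$. Set $\Pi_i(\bot)=\bot$.
4. Let $s^v_i$ be $\Pi_i$ applied to entry $(v,\tau_i)$ of the template. Use equal weights.

**Theorem 2.5.** *There is an absolute constant $C$ such that for $0<\varepsilon\le1/2$ and*
$$N\ge C\big(\lambda q\min\{\lambda,1/\varepsilon\}^2+\lambda/\varepsilon^2\big)\ln(2/\varepsilon),$$
*some template has the following properties in every dimension $d$.*

*(a) Inequality (2) holds for every seed.*

*(b) The design is faithful.*

*(c) For every $f$ and $x$, $\ \mathbb E_{\rm seed}(h_S(x)-h(x))^2\le\varepsilon^2$.*

*In particular, $\varepsilon$-designs of this size exist for all $d\ge2\lambda/\varepsilon^2$.*

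*Proof.* See Appendix A.1. □

By (a), the certificate holds even if the attacker knows the seed. By (b) and (c), a network trained with independent splitting noise can be used unchanged.

**Corollary 2.6** (of Theorem 2.5)**.** *The classifier $[\![h_S>1/2]\!]$ is robust for class 1 at $x$ with every radius*
$$r<\frac{\ln(3/2-h_S(x)+\varepsilon)}{\ln(1-1/(2\lambda))}.$$

*Proof.* Solve $\omega_\square(r)+\varepsilon<h_S(x)-1/2$ for $r$ and apply Proposition 2.2. □

The template is not explicit. The proof shows that a random one violates (a) with probability at most $e^{-cN\varepsilon^2}$. This is a single event, common to all dimensions, classifiers and inputs.

### 2.4. Influence of the Number of Evaluations

Both terms of Theorem 2.5 are needed. The first is forced by perturbations that change many pixels by one quantization step. The second is forced by perturbations that change few pixels across the whole box.

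**Theorem 2.7.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. If $\lambda^{-1/\delta}\le\varepsilon\le c$ and $d\ge L/\varepsilon$, then every $\varepsilon$-design has*
$$N\ge c\big(\lambda q\min\{\lambda,1/\varepsilon\}^{2-\delta}+\lambda/\varepsilon^{2-\delta}\big).$$

*Proof.* See Appendix A.3. □

There are therefore three regimes:

- For $\varepsilon\ge1/\lambda$, the cost is about $\varepsilon^{-2}$ times that of DSSN.
- For $1/(\lambda\sqrt q)\le\varepsilon\le1/\lambda$, it stays at about $\lambda^2$ times that of DSSN.
- For smaller $\varepsilon$ in the range of the theorem, it is about $\lambda/\varepsilon^2$, regardless of $q$.

The attacker has to cover many vectors with few sets, and random sets already cover about $\omega_\square(r)$. We must show that one can always do better than random.

Let $\nu$ be a distribution on a finite indexed family of sets. Call a random sequence of its members *spread* if the conditional law of each term, given the earlier ones, is at most $2\nu$.

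**Theorem 2.8.** *Let $\mu$ be a probability measure on $[N]$, let $A\subseteq[N]$ have law $\nu$, and put $\pi_v=\nu(v\in A)$. Suppose that, for some $\pi>0$,*
$$\mu(A)\le\pi\ \text{ for all }A,\qquad \pi_v\le\pi\ \text{ for all }v,\qquad \mathbb E\mu(A)\ge\pi/8.$$
*Let $k=\pi N$ and $n=\lfloor1/(2\pi)\rfloor$. Let $\ell\ge2$ be an integer with $\pi(32k)^{1/\ell}\le2^{-\ell-5}$. Then some spread sequence satisfies*
$$\mathbb E\,\mu(A_1\cup\dots\cup A_{2n})\ge\int\big(1-(1-\pi_v)^{2n}\big)\,d\mu(v)+c_\ell\,k^{-1/2-1/\ell},$$
*where $c_\ell>0$ depends only on $\ell$.*

*Proof.* See Appendix A.2. □

The idea is the following. After $n$ random sets, the number of uncovered points in a further set fluctuates by about $\sqrt k$ or more. The remaining $n$ sets are biased towards those with many uncovered points. The preferred sets might overlap each other and cancel the gain. We show that so much overlap would itself allow a large gain.

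**Corollary 2.9** (of Theorem 2.8)**.** *For every $\delta>0$ there is $c>0$ such that every nonempty regular $k$-uniform hypergraph on $N$ vertices, with $k\mid N$, has $N/k$ edges covering at least $(1-1/e+ck^{-1/2-\delta})N$ vertices.*

*Proof.* Take $\mu,\nu$ uniform, $\pi=k/N$ and $\ell=\max\{2,\lceil1/\delta\rceil\}$. If the condition on $\ell$ holds, apply the theorem, append a random edge if $N/k$ is odd, and use $(1-\pi)^{1/\pi}\le1/e$. Otherwise $\pi\ge ck^{-1/2}$, and random edges leave an expected fraction $(1-\pi)^{1/\pi}\le e^{-1-\pi/2}$ uncovered. □

## 3. Numerical Comparison

We did not train networks. Table 1 evaluates the formulas for $q=255$ and $2\lambda=13$. Every radius below the listed value is certified.

| Class probability | 0.7 | 0.8 | 0.9 | 0.95 | 1 |
|---|---|---|---|---|---|
| DSSN, $N=3315$ | 2.60 | 3.90 | 5.20 | 5.85 | 6.50 |
| Theorem 2.4 with $k=4$, $N=13260$ | 2.60 | 3.90 | 5.60 | 6.46 | 7.33 |
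| Corollary 2.6 as $\varepsilon\to0$ | 2.78 | 4.45 | 6.38 | 7.46 | 8.65 |

*Table 1: Deterministically certified ℓ₁-radii, rounded down. The last row is also the radius of Voráček & Hein (2023) without sampling error.*

## 4. Conclusions

Deterministic splitting can benefit from box constraints. At a fixed accuracy, the cost over DSSN is a constant factor that does not depend on the dimension, the noise level or the quantization.

The lower bound concerns fixed lists of splitting vectors and certificates computed from class probabilities. It does not cover certificates that inspect individual votes, dimensions below $L/\varepsilon$, or errors superpolynomially small in $\lambda$. We also leave open the remaining factor $\varepsilon^{-o(1)}$ and an explicit template of the size in Theorem 2.5.

## A. Proofs of Theorems 2.5, 2.8 and 2.7

### A.1. Proof of Theorem 2.5

**Part (b).** Each row cuts exactly a fraction $p$ of the columns. The pairs $(\tau_i,\Pi_i)$ are independent and uniform, so the design is faithful for every template.

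**Part (a).** Two images $x,y$ are separated by exactly $q\|x-y\|_1$ pairs $(i,b)$ of a pixel and a threshold. Map these pairs to $(\tau_i,\Pi_i^{-1}(b))$, and call the resulting set $Z\subseteq[T]\times[q]$. The noisy image of vector $v$ changes exactly when row $v$ *meets* $Z$, meaning that it uses one of these pairs of a column and a threshold.

Let $\hat P(Z)$ be the fraction of rows meeting $Z$, and let $P(Z)$ be its expectation. It suffices to show
$$\hat P(Z)\le\omega_\square(|Z|/q)+\varepsilon\qquad\text{whenever }|Z|\le L. \tag{3}$$

Fix such a $Z$. Let $z_\tau$ be the fraction of column $\tau$ contained in $Z$, and put $r=\sum_\tau z_\tau\le1/p$. Let $Z^\circ$ be the union of the full columns with $z_\tau>1/2$. Put
$$j=|Z\triangle Z^\circ|,\qquad \xi=j/L=p\sum_\tau\min\{z_\tau,1-z_\tau\}\le1.$$

*The expectation.* Order the columns at random and attach independent uniform thresholds. A row consists of the first $D$ of these pairs. If we instead take the first $D'\sim\mathrm{Bin}(T,p)$, the columns are cut independently. Each pair lies in $Z$ with probability $r/T\le1/D$, and $\mathbb E|D-D'|\le\sqrt D$. Hence
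$$P(Z)\le1-\prod_\tau(1-pz_\tau)+\varepsilon/3.$$
The function $\ln(1-pz)+p^2z^2/2$ is concave on $[0,1]$, so
$$\ln(1-pz)\ge z\ln(1-p)+p^2z(1-z)/2.$$
The product is therefore at least $(1-p)^r(1+p\xi/4)$. Since $(1-p)^r\ge1/4$,
$$P(Z)\le\omega_\square(r)+\varepsilon/3-p\xi/16. \tag{4}$$

*The rounded sets.* The set $Z^\circ$ has at most $4\lambda$ columns, so it takes at most $(eD)^{4\lambda}$ values. By Hoeffding's inequality, all of them satisfy
$$\hat P(Z^\circ)\le P(Z^\circ)+\varepsilon/3, \tag{5}$$
except with probability $(eD)^{4\lambda}e^{-2N\varepsilon^2/9}$.

*The rounding error.* For one row, $[\![\text{meets }Z]\!]-[\![\text{meets }Z^\circ]\!]$ lies in $[-1,1]$. Its second moment is at most $\xi$, because each pair is used with probability $1/L$. Put $a=\varepsilon/3+p\xi/16$ and $\bar\varepsilon=\max\{p,\varepsilon\}$, so that $a\ge(\varepsilon+\bar\varepsilon\xi)/16$. By Bernstein's inequality,
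$$\hat P(Z)-\hat P(Z^\circ)\le P(Z)-P(Z^\circ)+a \tag{6}$$
fails with probability at most $e^{-E}$, where
$$E=\frac{Na^2}{2\xi+4a/3}\ge\frac{N\bar\varepsilon a}{34}\ge cN\big(\varepsilon^2+\bar\varepsilon^2(\varepsilon+\xi)\big).$$
The assumption on $N$, with its constant $C$, gives $E\ge cC(\lambda+\varepsilon L+j)\ln(2/\varepsilon)$.

The logarithm of the number of sets $Z$ with a given $j$ is at most
$$4\lambda\ln(eD)+\ln\binom{DL}{j}\le(4\lambda+\varepsilon L+j)\ln(eD/\varepsilon).$$
Here we used $\ln\binom{DL}j\le L\xi\ln(eD/\xi)$ and that $\xi\ln(eD/\xi)$ increases on $[0,1]$. For large $C$, $E/2$ exceeds this bound by at least $j+3$.

A union bound now shows that (5) and (6) hold for all $Z$, except with probability at most $e^{-cN\varepsilon^2}<1/2$. Adding (4), (5) and (6) gives (3).

**Part (c).** Fix the template and two rows $v\ne v'$. Let $\alpha$ be the fraction of columns cut by both, and $\alpha'$ the fraction cut by both at the same threshold.

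The pairs $(s_i^v,s_i^{v'})$ are i.i.d. over $i$. Their law is symmetric and invariant under simultaneous permutations of the thresholds. On mean-zero functions, its conditional expectation operator has the eigenvalues
$$\frac{\alpha-p^2}{p(1-p)}\qquad\text{and, if }q>1,\qquad\frac{q\alpha'-\alpha}{(q-1)p}.$$
The first belongs to the centered indicator of a cut. The second belongs to the functions that vanish at $\bot$ and sum to zero. The maximal correlation $\varrho_{vv'}$ is the larger of their absolute values. By Witsenhausen's theorem,
$$\mathrm{Cov}\big(f(\tilde x(s^v)),f(\tilde x(s^{v'}))\big)\le\varrho_{vv'}/4 .$$

For a random template, $T\alpha$ is hypergeometric. Given $\alpha$, we have $T\alpha'\sim\mathrm{Bin}(T\alpha,1/q)$. The two eigenvalues thus have second moments $1/(T-1)$ and $1/((q-1)T)$. Hence $\mathbb E\varrho_{vv'}\le\sqrt{2/D}\le\varepsilon^2/2$.

With probability at least $1/2$, the average of $\varrho_{vv'}$ over all pairs is at most $\varepsilon^2$. Some template has this property and also satisfies (3). For that template, $h_S(x)$ has mean $h(x)$ and variance at most $(1/N+\varepsilon^2)/4\le\varepsilon^2$.

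Finally, for $d\ge2\lambda/\varepsilon^2$ the expected deficit is at most $\varepsilon$, so some seed gives an $\varepsilon$-design. □

### A.2. Proof of Theorem 2.8

In this proof, constants depend only on $\ell$. Put $R=(32k)^{1/\ell}$.

Call a point $v$ *good* if $\pi_v\ge\pi/16$ and $\mu(v)\ge1/(32N)$. Since $\int\pi_v\,d\mu\ge\pi/8$, the good points have mass at least $1/16-1/32=1/32$. A good point lies in some set, so $\pi\ge1/(32N)$ and $R\ge1$. The assumption $\pi R\le2^{-\ell-5}$ then gives
$$n\pi\in[1/4,1/2],\qquad n\ge\ell,\qquad(1-\pi_v)^{2n}\ge1/4.$$

Let $\Delta\ge0$ be the supremum, over spread sequences of length $2n$, of the expected coverage minus that of i.i.d. sampling from $\nu$. We prove $\Delta\ge cR^{-\ell/2-1}$, which implies the theorem.

Define $\phi_A(v)=[\![v\in A]\!]-\pi_v$ and the operator $M:L^2(\mu)\to L^2(\nu)$ by
$$Mw(A)=\frac1\pi\int w\,\phi_A\,d\mu .$$
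By Cauchy–Schwarz,
$$\|Mw\|^2=\mathrm{Var}_\nu\Big(\pi^{-1}\int_Aw\,d\mu\Big)\le\pi^{-1}\int\pi_vw^2\,d\mu\le\|w\|^2 .$$
Also, $|Mw|\le1$ if $0\le w\le1$. We will use that the Hilbert–Schmidt norm is monotone on positive semidefinite operators.

**Step 1: Two rounds of sampling.** Draw $B_1,\dots,B_n$ from $\nu$ and uniform signs $\sigma_1,\dots,\sigma_n$, all independently. Let $A_i=B_i$ if $\sigma_i=1$, and otherwise let $A_i$ be a fresh sample. Then $A_1,\dots,A_n$ are i.i.d. with law $\nu$, and
$$\mathbb P(v\notin A_i\mid B,\sigma)=e_i(v)-\tfrac12\sigma_i\phi_{B_i}(v),\qquad e_i=1-\pi_v-\tfrac12\phi_{B_i}\in[0,1].$$
Put
$$w=(1-\pi_v)^{n-1}\prod_{i=1}^n\big(e_i-\tfrac12\sigma_i\phi_{B_i}\big)\in[0,1].$$

Let $g$ be a function of $A$ that may depend on $(B,\sigma)$, with $|g|\le1/2$. Draw $A_{n+1},\dots,A_{2n}$ independently from $(1+g-\mathbb E_\nu g)\nu$. The whole sequence is spread, and each new set contains $v$ with probability $\pi_v+\pi M^*g(v)$.

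Apply the Taylor bound
$$(1-\pi_v-y)^n\le(1-\pi_v)^n-n(1-\pi_v)^{n-1}y+n^2y^2/2$$
with $y=\pi M^*g(v)$. It gives $\Delta\ge n\pi\,\mathbb E\langle Mw,g\rangle-\frac12(n\pi)^2\,\mathbb E\|M^*g\|^2$, and hence
$$\mathbb E\langle Mw,g\rangle\le4\Delta+\tfrac14\mathbb E\|M^*g\|^2. \tag{7}$$

For arbitrary $g$, apply (7) to $g[\![|g|\le1/2]\!]$. The absolute value and the square of the remainder are both at most $|2g|^\ell$. Using $|Mw|\le1$ and $\|M\|\le1$, we obtain
$$\mathbb E\langle Mw,g\rangle\le4\Delta+\tfrac12\mathbb E\|M^*g\|^2+2\,\mathbb E|2g|^\ell. \tag{8}$$
The last expectation is also over an independent $A\sim\nu$.

**Step 2: A small gain forces small overlaps.** Taking $g=Mw/2$ in (7) gives $\mathbb E\|Mw\|^2\le10\Delta$.

Let $U=(1-\pi_v)^{2n-2}\ge1/4$, viewed also as a multiplication operator. Then $\mathbb E[w\mid B_i]-\mathbb Ew=-\frac12U\phi_{B_i}$. The $B_i$ are independent, so Bessel's inequality gives
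$$10\Delta\ge\frac n4\,\mathbb E_{B_1}\|M(U\phi_{B_1})\|^2=\frac{n\pi^2}{4}\|MUM^*\|_{HS}^2\ge\frac{\pi}{256}\|MM^*\|_{HS}^2 .$$
Therefore
$$\|M^*M\|_{HS}^2=\|MM^*\|_{HS}^2\le C\Delta/\pi. \tag{9}$$

**Step 3: Finding a scale of fluctuations.** Expand $w=\sum_{I\subseteq[n]}\chi_Iw_I$, where $\chi_I=\prod_{i\in I}\sigma_i$ and
$$w_I=(-\tfrac12)^{|I|}\,W_I\prod_{i\in I}\phi_{B_i},\qquad W_I=(1-\pi_v)^{n-1}\prod_{i\notin I}e_i\in[0,1].$$
Each $e_i+|\phi_{B_i}|/2$ is a conditional probability from Step 1. So, pointwise,
$$\sum_I|w_I|\le1. \tag{10}$$

**Lemma A.1.** *There are numbers $\beta\ge cR^{-\ell}$ and $\Lambda\le CR^2\pi\beta$ with the following property. Let*
$$\mathcal I=\{I:|I|\le\ell,\ \|w_I\|_{L^1(\mu)}\le\Lambda\},\qquad Y(A)=\sum_{I\in\mathcal I}|Mw_I(A)|\,[\![\,|Mw_I(A)|\ge\beta\,]\!].$$
*Then $\mathbb E_{B,A}\,Y(A)\ge c$.*

*Proof.* For sets $C_0,\dots,C_j$ and nonempty $J\subseteq\{0,\dots,j\}$, write $m_J=\mu(\bigcap_{i\in J}C_i)$. Let $m$ be the measure of the full intersection. Call the tuple *stable* if
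$$\pi\le R^jm\qquad\text{and}\qquad m_J\le R^{j+1-|J|}m\quad\text{for all nonempty }J.$$

Suppose that $C_0,\dots,C_\ell$ contain a common good point. Choose $J$ with $|J|\ge2$ maximizing $R^{|J|}m_J$. The full index set has value at least $R^{\ell+1}/(32N)=R\pi$, and singletons have value at most $R\pi$. So the subtuple indexed by $J$ is stable. Its intersection has measure in $[\pi R^{-\ell},\pi]$, and hence in one of the $\ell$ intervals $[m_0,Rm_0]$ with $m_0=\pi R^{-i}$, $i\in[\ell]$.

Now draw $v$ from $\mu$ conditioned on being good, and draw $C_0,\dots,C_\ell$ independently from $\nu(\cdot\mid v\in A)$. Some pair $(J,m_0)$ occurs with probability at least $2^{-\ell-1}/\ell$. Fix this pair and put $j=|J|-1\ge1$. Let $\mathcal E$ be the event that a $(j+1)$-tuple is stable with $m\in[m_0,Rm_0]$. For an i.i.d. tuple from $\nu$,
$$\mathbb E\big[m[\![\mathcal E]\!]\big]=\sum_v\mu(v)\,\pi_v^{j+1}\,\mathbb P(\mathcal E\mid\text{all sets contain }v)\ge c\pi^{j+1}. \tag{11}$$

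Set $\Lambda=R^2m_0$ and $\beta=2^{-\ell-4}m_0/\pi$, which satisfy the stated bounds. Fix $I$ with $|I|=j$, and suppose that $(A,(B_i)_{i\in I})$ satisfies $\mathcal E$. Let $F$ be the intersection of this tuple.

Expand $\phi_A\prod_{i\in I}\phi_{B_i}$ into $2^{j+1}$ terms, one of which is the indicator of $F$. The term for a nonempty proper subset $J'$ of the factors has $L^1$-norm at most $\pi^{j+1-|J'|}m_{J'}\le\pi Rm$. The term for the empty subset has norm at most $\pi^{j+1}\le\pi Rm$. Hence
$$\Big\|\phi_A\prod_{i\in I}\phi_{B_i}-[\![v\in F]\!]\Big\|_{L^1(\mu)}\le2^{j+1}\pi Rm\le m/16. \tag{12}$$
In the same way, each of the $2^j$ terms of $\prod_{i\in I}\phi_{B_i}$ has norm at most $Rm$. Thus $\|w_I\|_{L^1(\mu)}\le Rm\le\Lambda$, and $I\in\mathcal I$.

The function $W_I$ is independent of the tuple and has pointwise mean at least $1/4$. So $\int_FW_I\,d\mu\in[0,m]$ is at least $m/8$ with conditional probability at least $1/8$. In that case (12) gives
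$$|Mw_I(A)|\ge2^{-j}\frac{m}{16\pi}\ge\beta.$$
Summing over $I$ and using (11), we get $\mathbb EY\ge c\binom nj\pi^j\ge c$. □

**Step 4: The bias.** Define
$$V(A)=\sum_{I\in\mathcal I}(Mw_I(A))^2,\qquad G=(V+\beta)^{-1/2}\sum_{I\in\mathcal I}\chi_I\,Mw_I .$$
The objects $\mathcal I$, $V$ and $w_I$ do not depend on $\sigma$. We estimate the three expectations in (8) for $G$.

First, $V\ge\beta Y$, and (10) gives $Y\le\pi^{-1}\int|\phi_A|\,d\mu\le2$. By orthonormality of the $\chi_I$ and Lemma A.1,
$$\mathbb E\langle Mw,G\rangle=\mathbb E\frac{V}{\sqrt{V+\beta}}\ge\sqrt{\beta/3}\;\mathbb EY\ge cR^{-\ell/2}.$$

Second, for every $y\in L^2(\mu)$, Cauchy–Schwarz and (10) give
$$\sum_{I\in\mathcal I}\langle w_I,y\rangle^2\le\Lambda\sum_I\int|w_I|\,y^2\,d\mu\le\Lambda\|y\|^2.$$
Hence $\sum_{I\in\mathcal I}\|Qw_I\|^2\le\Lambda\|Q\|_{HS}^2$ for every operator $Q$. Take $Q=M^*(V+\beta)^{-1/2}M$, which satisfies $0\preceq Q\preceq\beta^{-1/2}M^*M$. With (9),
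$$\mathbb E\|M^*G\|^2=\mathbb E\sum_{I\in\mathcal I}\|Qw_I\|^2\le\frac\Lambda\beta\|M^*M\|_{HS}^2\le CR^2\Delta .$$

Third, for fixed $A$ and $B$, $G$ is a polynomial in $\sigma$ of degree at most $\ell$ with second moment at most one. Bonami's inequality gives $\mathbb E|G|^\ell\le C$.

Apply (8) to $g=\theta G/R$ with $0<\theta\le1$. This yields
$$c\,\theta R^{-\ell/2-1}\le C\Delta+C\theta^\ell R^{-\ell}.$$
Since $\ell\ge2$ and $R\ge1$, the last term is at most $C\theta^2R^{-\ell/2-1}$. Choosing a small constant $\theta$ gives $\Delta\ge cR^{-\ell/2-1}$. □

### A.3. Proof of Theorem 2.7

Constants now depend only on $\delta$. The hypothesis $\lambda^{-1/\delta}\le\varepsilon\le c$ lets us assume that both $\varepsilon$ and $p$ are small.

Deleting cuts cannot increase the modulus. Delete cuts until every vector has at most $\lfloor pd\rfloor$ of them. Then $\kappa_v\le1$ and
$$\int(1-\kappa_v)\,d\mu\le\varepsilon+\frac1{pd}\le2\varepsilon.$$

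We run the same argument for two kinds of *moves*.

- A *faint move* changes one pixel from $(b-1)/q$ to $b/q$. For these, put $\pi_0=1/L$ and $\varepsilon_0=\varepsilon+p$.
- A *full move* changes one pixel from 0 to 1. For these, put $\pi_0=p$ and $\varepsilon_0=\varepsilon$.

Let $\nu$ be uniform on the moves of the chosen kind, and let $A$ be the set of vectors whose noisy image a move changes. Then $\nu(v\in A)=\pi_0\kappa_v$. Put
$$\pi=4\pi_0,\qquad n=\lfloor1/(2\pi)\rfloor,\qquad t=2n\pi_0\in[1/8,1/4],\qquad\psi(y)=1-(1-\pi_0y)^{2n}.$$
On $[0,2]$ we have $t/2\le\psi'\le t$.

**Step 1: Spread sequences cannot gain much.** Up to $2n$ moves on distinct pixels are realized by a pair of images at distance at most $t/p$.

For full moves, $\omega_\square(t/p)=\psi(1)$. For faint moves, $\ln(1-p)\ge-p-p^2$ gives $\omega_\square(t/p)\le\psi(1)+p$. So by (2), such moves cover at most $\psi(1)+\varepsilon_0$.

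In a spread sequence, any two terms have joint law at most $4\,\nu\otimes\nu$. Discarding each move whose pixel was used earlier therefore loses expected measure at most $\binom{2n}2\cdot4\pi_0/d\le L/d\le\varepsilon$. Thus every spread sequence satisfies
$$\mathbb E\,\mu(A_1\cup\dots\cup A_{2n})\le\psi(1)+2\varepsilon_0. \tag{13}$$

**Step 2: Large sets are negligible.** Call a move *large* if $\mu(A)>\pi$. Put
$$z_v=\nu(\text{large},\,v\in A)/\pi_0\le\kappa_v,\qquad\zeta=\int z_v\,d\mu .$$
Then $\nu(\text{large})\le\zeta/4$.

Independent samples from $(1+[\![\text{large}]\!]-\nu(\text{large}))\nu$ form a spread sequence. It covers $v$ with probability
$$\psi\big(\kappa_v(1-\nu(\text{large}))+z_v\big)\ge\psi(1)-t(1-\kappa_v+\zeta/4)+tz_v/2 .$$
Integrating and using (13) gives $t(\zeta/4-2\varepsilon)\le2\varepsilon_0$. Hence $\zeta\le72\varepsilon_0$.

**Step 3: Applying the covering theorem.** Replace the set of every large move by the empty set, which preserves (13). Now $\mu(A)\le\pi$ and $\pi_v=\pi_0(\kappa_v-z_v)\le\pi$. Moreover,
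$$\int(1-\kappa_v+z_v)\,d\mu\le74\varepsilon_0\le1/2 .$$
So $\mathbb E\mu(A)\ge\pi/8$, and i.i.d. sampling covers at least $\psi(1)-74\varepsilon_0$ in expectation.

Let $\ell=\lceil4/\delta\rceil$ and $k=\pi N$. There are two cases.

- If $\pi(32k)^{1/\ell}\le2^{-\ell-5}$, then Theorem 2.8 and (13) give $c_\ell k^{-1/2-1/\ell}\le76\varepsilon_0$. Hence $k\ge c\,\varepsilon_0^{-2\ell/(\ell+2)}\ge c\,\varepsilon_0^{-2+\delta}$.
- Otherwise $k\ge c\pi^{-\ell}\ge c\lambda^\ell\ge c\,\varepsilon^{-2}\ge c\,\varepsilon_0^{-2+\delta}$, using $\pi\le2/\lambda$ and $\lambda\ge\varepsilon^{-\delta}$.

In both cases $N\ge c\,\varepsilon_0^{-2+\delta}/\pi_0$. Faint moves give the first term of the theorem, and full moves give the second. □

## B. Results Used in the Proofs

**Theorem B.1** (Füredi, 1981)**.** *A $k$-uniform hypergraph with a fractional matching of total weight $W$ has at least $W/(k-1+1/k)$ pairwise disjoint edges.*

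**Theorem B.2** (Witsenhausen, 1975)**.** *Let $(X_i,Y_i)$, $i\in[d]$, be i.i.d. pairs, and let $\varrho$ be the largest correlation between a function of $X_1$ and a function of $Y_1$. Then any function of $(X_i)_i$ and any function of $(Y_i)_i$ have correlation at most $\varrho$.*

**Theorem B.3** (Bonami, 1970)**.** *If $G$ is a polynomial of degree at most $\ell$ in independent uniform signs and $a\ge2$, then $\|G\|_a\le(a-1)^{\ell/2}\|G\|_2$.*

**Theorem B.4** (Hoeffding and Bernstein; see Boucheron et al., 2013)**.** *Let $\bar X$ be the average of $N$ independent copies of $X$, and let $a>0$. If $X\in[0,1]$, then*
$$\mathbb P(\bar X-\mathbb EX>a)\le e^{-2Na^2}.$$
*If $|X|\le1$ and $\mathrm{Var}\,X\le\xi$, then*
$$\mathbb P(\bar X-\mathbb EX>a)\le\exp\Big(-\frac{Na^2}{2\xi+4a/3}\Big).$$
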